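\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Jo}{J_{\mathrm{out}}}
\newcommand{\Jc}{J_{\mathrm{ctl}}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Binomial Proof of the Spectral--Toral\\
Steering Classification\\[0.5em]
\rule{0.85\textwidth}{0.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Puig's classification of exact
output steering with vanishing controls for $R=I+W$, where $W$ is a real
wrapped weighted shift with negative cycle multiplier and the channels
lie in selected conjugate planes. The original proof invokes Kronecker's
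theorem, minimality of compact group rotations, and uniform recurrence.
We replace all three by one finite computation in the tradition of Bohr
and Tur\'an: a product of even powers of sines is expanded by the
binomial theorem and summed over an interval. The computation also bounds
the gaps between steering horizons explicitly in terms of the phases.
A direct proof of the companion classification for $W$ is included.
\end{abstract}

\section{Introduction}

A linear operator in finite dimensions has no dense orbit
\citep{Bayart2009}. Nevertheless, a very small change of the initial
state may be enough to give a \emph{projection} of a later state any
prescribed value. \citet{Puig2026} formalized this as the Steering
Criterion and decided when it holds for wrapped weighted shifts $W$, and
for real residual shifts $R=I+W$ with negative cycle multiplier and
conjugate-plane channels. The residual case is the main result of that
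paper \citep[Theorem~4.1]{Puig2026}. Steering holds exactly when the
selected eigenvalues lie outside the unit circle and their phases satisfy
any of three equivalent conditions: one on an orbit closure, one on the
parity of integer relations, and one on bounded gaps.

The proof in \citet{Puig2026}, which is the only one we know, has two
layers. The first uses a rotation--dilation normal form and a criterion on
inverse blocks to reach a question about a torus. The second answers that
question by quoting Kronecker's closure theorem \citep{Cassels1957}, the
minimality of rotations on compact monothetic groups \citep{Eisner2015},
and uniform recurrence in minimal systems \citep{Furstenberg1981}. How
much of this does the classification need?

We prove the full theorem as one cycle of four implications, using none
of these results. The source and control blocks are the real and imaginary
parts of a single diagonal matrix, and three of the implications then take
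a few lines each. The remaining one goes straight from parity to bounded
gaps. If $\pi\alpha_1,\ldots,\pi\alpha_p$ are the phases, consider
\[
F(n)=\prod_{\ell=1}^p\sin^{2m}(\pi n\alpha_\ell).
\]
Parity makes every nonoscillating term in the binomial expansion of $F$
positive, so long averages of $F$ are at worst polynomially small in $m$.
At unsuitable horizons, however, $F$ is exponentially small in $m$. Hence
unsuitable horizons cannot fill a long interval.

This step adapts classical ideas from the analytic proofs of Kronecker's
theorem, which are surveyed by \citet{GonekMontgomery2016}.
\citet{BohrJessen1932} average against products of Fej\'er kernels. The
device of taking a high power and comparing exponential with polynomial
growth is that of \citet{Bohr1934}; see also
\citet[\S23.9]{HardyWright2008}. Closest to our computation are the
localization arguments of \citet{Turan1960} and \citet{Weber2008} for
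independent frequencies. Up to translation, each factor of $F$ is the
simplest member of Weber's two-parameter family of kernels. His argument
compares $p+1$ integrals and uses independence to bound $p$ of them from
above. We expand only one sum and need only a lower bound for it, so even
relations among the phases can only help. \citet{Chen2000} has a
quantitative Kronecker theorem that also allows relations. Thus the
Diophantine fact is classical and the classifications are Puig's. Our
contribution is the short, complete route from the definitions to the
classification.

\begin{definition}[Wrapped shift and cycle multiplier]
Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and let $e_0,\ldots,e_{d-1}$ be
the standard basis of $\mathbb F^d$, indexed modulo $d$. Given nonzero
weights $w_j\in\mathbb F$, the wrapped weighted backward shift acts by
$We_j=w_je_{j-1}$. Its cycle multiplier is $\Omega=w_0\cdots w_{d-1}$.
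\end{definition}

Following a basis vector once around the cycle shows that $W^d=\Omega I$.

\section{Channels and Steering Equations}
\label{sec:channels}

\paragraph{Source and control blocks.}
We use the framework of \citet{Puig2026}. Let $T$ be a linear operator on
$Z=\mathbb F^d$, and let $Y=\mathbb F^p$, $p\ge1$, be normed, with standard
basis $f_1,\ldots,f_p$. The \emph{channels} are injective linear maps
$\Jo,\Jc:Y\to Z$ and a linear map $P:Z\to Y$ with $P\Jo=I_Y$ and $P\Jc=0$.
Put
\[
A_n=PT^n\Jo,\qquad G_n=PT^n\Jc .
\]
A source $u$ perturbed by a control $h$ gives the initial state
$\Jo u+\Jc h$, whose output at time $n$ is $A_nu+G_nh$.

\begin{definition}[Steering Criterion]
The operator $T$ satisfies the Steering Criterion along a strictly
increasing sequence of nonnegative integers $(n_k)$ if there are linear
maps $Q_k,S_k:Y\to Y$ with
\begin{equation}
\label{eq:steering}
A_{n_k}+G_{n_k}Q_k=0,\qquad G_{n_k}S_k=I_Y,\qquad
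\|Q_k\|\to0,\qquad\|S_k\|\to0 .
\end{equation}
\end{definition}

The controls $Q_ku+S_kv$ then tend to zero and take $u$ exactly to $v$ at
time $n_k$. In both classifications we read the necessary conditions
directly from \eqref{eq:steering}.

\section{Cyclic Steering for \texorpdfstring{$W$}{W}}

We first treat \citet[Theorem~3.1]{Puig2026}, following the original idea
of fixing a residue. This section is not used in the proof of the main
theorem. Write $B_Y(0,b)$ for the open ball of radius $b$ in $Y$.

\begin{theorem}[Puig's classification for $W$]
Let $T=W$ be a wrapped weighted backward shift on $\mathbb F^d$, with any
channels as in Section~\ref{sec:channels}. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] The Steering Criterion holds along some sequence.
\item[\rm(ii)] $|\Omega|>1$, and for some $0\le s<d$ we have $A_s=0$ and
$G_s$ invertible.
\item[\rm(iii)] For some $0\le s<d$ we have $A_s=0$ and, for all
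$\varepsilon,b>0$, the inclusion
$B_Y(0,b)\subseteq G_{qd+s}B_Y(0,\varepsilon)$ holds for all large $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $A_{qd+s}=\Omega^qA_s$ and $G_{qd+s}=\Omega^qG_s$. Under (i), pass
to a subsequence $n_k=q_kd+s$ with $s$ fixed. Then \eqref{eq:steering}
gives
\[
A_s=-G_sQ_k\to0,\qquad \Omega^{-q_k}I_Y=G_sS_k\to0 .
\]
So $A_s=0$, $G_s$ is invertible, and $|\Omega|>1$. Conversely, (ii) gives
\eqref{eq:steering} with $n_k=kd+s$, $Q_k=0$ and $S_k=\Omega^{-k}G_s^{-1}$.
Finally, the inclusion in (iii) holds if and only if $G_s$ is invertible
and $|\Omega|^{-q}\|G_s^{-1}\|\le\varepsilon/b$. Hence (ii) and (iii) are
equivalent.
\end{proof}

\section{Parity and Steering for \texorpdfstring{$R=I+W$}{R = I + W}}
\label{sec:residual}

Now let $W$ be real with $\Omega=-r^d$, $r>0$. Put $T=R=I+W$ and
$M=\lfloor d/2\rfloor$. The roots of $\nu^d=\Omega$ are
$\nu_j=re^{(2j+1)\pi i/d}$, $0\le j<d$, and
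\begin{equation}
\label{eq:eigenvectors}
z_j=\sum_{t=0}^{d-1}\frac{\nu_j^t}{w_1\cdots w_t}\,e_t
\qquad\text{satisfies}\qquad Wz_j=\nu_jz_j .
\end{equation}
The vectors $\Re z_j,\Im z_j$ for $0\le j<M$, together with $z_M$ when $d$
is odd, form a basis of $\mathbb R^d$. Both facts are checked in
Appendix~\ref{app:basis}.

Select distinct indices $j_1,\ldots,j_p\in\{0,\ldots,M-1\}$, $p\geq1$, and
give $Y=\mathbb R^p$ the Euclidean norm. The \emph{conjugate-plane
channels} are
\[
\Jo f_\ell=\Re z_{j_\ell},\qquad \Jc f_\ell=\Im z_{j_\ell},
\]
with $P$ sending each $\Re z_{j_\ell}$ to $f_\ell$ and all other vectors of
the basis to zero. Since $\Im\nu_{j_\ell}>0$, we may write
\[
1+\nu_{j_\ell}=\rho_\ell e^{\pi i\alpha_\ell},
\qquad \rho_\ell>0,\quad 0<\alpha_\ell<1 .
\]
Extend all maps complex-linearly. Then $Pz_{j_\ell}=f_\ell$, so
$(A_n+iG_n)f_\ell=PR^nz_{j_\ell}=\rho_\ell^ne^{\pi in\alpha_\ell}f_\ell$.
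That is,
\begin{equation}
\label{eq:blocks}
A_n=\diag\bigl(\rho_\ell^n\cos(\pi n\alpha_\ell)\bigr),\qquad
G_n=\diag\bigl(\rho_\ell^n\sin(\pi n\alpha_\ell)\bigr).
\end{equation}

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|x\|_{\mathbb T}$ be the distance
from $x$ to $\mathbb Z$, and let $\|\cdot\|_{\mathbb T^p}$ be its maximum
over the coordinates. For real $x$,
\begin{equation}
\label{eq:trig}
|\cos\pi x|=\sin\bigl(\pi\|x-\tfrac12\|_{\mathbb T}\bigr),\qquad
|\sin\pi x|=\cos\bigl(\pi\|x-\tfrac12\|_{\mathbb T}\bigr).
\end{equation}
Set $\alpha=(\alpha_1,\ldots,\alpha_p)$,
$\beta=(\frac12,\ldots,\frac12)$, and
\[
H_\alpha=\overline{\{n\alpha:n\in\mathbb Z\}}\subseteq\mathbb T^p,\qquad
\mathcal N_\varepsilon
=\{n\ge1:\|n\alpha-\beta\|_{\mathbb T^p}<\varepsilon\}.
\]
A set of positive integers is \emph{syndetic} if the runs of consecutive
positive integers that avoid it have bounded length.

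\begin{theorem}[Puig's spectral--toral classification]
\label{thm:main}
Let $W$ be a real wrapped weighted backward shift with $\Omega=-r^d$,
$r>0$, and equip $R=I+W$ with the conjugate-plane channels above. The
following are equivalent.
\begin{enumerate}
\item[\rm(i)] $R$ satisfies the Steering Criterion along some sequence.
\item[\rm(ii)] All $\rho_\ell>1$, and $\beta\in H_\alpha$.
\item[\rm(iii)] All $\rho_\ell>1$, and $q_1+\cdots+q_p$ is even for every
$q\in\mathbb Z^p$ with $q\cdot\alpha\in\mathbb Z$.
\item[\rm(iv)] All $\rho_\ell>1$, and $\mathcal N_\varepsilon$ is syndetic
for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).}
By \eqref{eq:blocks}, the $(\ell,\ell)$ entries of the equations in
\eqref{eq:steering} give
\[
\cos(\pi n_k\alpha_\ell)=-(Q_k)_{\ell\ell}\sin(\pi n_k\alpha_\ell)\to0,
\qquad
\rho_\ell^{-n_k}=(S_k)_{\ell\ell}\sin(\pi n_k\alpha_\ell)\to0 .
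\]
The first limit and \eqref{eq:trig} give $n_k\alpha\to\beta$ in
$\mathbb T^p$. The second gives $\rho_\ell>1$.

\medskip\noindent
\emph{(ii) implies (iii).}
If $q\cdot\alpha\in\mathbb Z$, the continuous function
$x\mapsto e^{2\pi iq\cdot x}$ on $\mathbb T^p$ equals $1$ at every
$n\alpha$, hence at $\beta$. Its value at $\beta$ is
$(-1)^{q_1+\cdots+q_p}$.

\medskip\noindent
\emph{(iii) implies (iv).}
We may assume $0<\varepsilon<\frac12$. Since $0<\cos(\pi\varepsilon)<1$,
we can fix an integer $m\geq1$ with
\begin{equation}
\label{eq:gamma}
\gamma:=(2m+1)^{-p}-\cos^{2m}(\pi\varepsilon)>0 .
\end{equation}
The binomial theorem, applied to
$\sin\pi x=(e^{\pi ix}-e^{-\pi ix})/2i$, gives
\[
\sin^{2m}(\pi x)=\sum_{s=-m}^m(-1)^sb_se^{2\pi isx},
\qquad b_s=4^{-m}\binom{2m}{m+s}.
\]
The $b_s$ are positive with sum $1$, and $b_0$ is the largest, so
$b_0\ge1/(2m+1)$. With $c_q=b_{q_1}\cdots b_{q_p}$ we obtain
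\begin{equation}
\label{eq:F}
F(n):=\prod_{\ell=1}^p\sin^{2m}(\pi n\alpha_\ell)
=\sum_{q\in\{-m,\ldots,m\}^p}
(-1)^{q_1+\cdots+q_p}\,c_q\,e^{2\pi in\,q\cdot\alpha}.
\end{equation}

Let $\mathcal I$ be a run of $L$ consecutive positive integers avoiding
$\mathcal N_\varepsilon$, and sum \eqref{eq:F} over $n\in\mathcal I$. A
term with $q\cdot\alpha\in\mathbb Z$ contributes $+Lc_q$, by (iii). The
term $q=0$ alone contributes at least $L(2m+1)^{-p}$. Every term with
$q\cdot\alpha\notin\mathbb Z$ gives a geometric sum of modulus at most
$c_q/|\sin(\pi q\cdot\alpha)|$. Let $C$ be the total of these finitely
many bounds; it does not depend on $\mathcal I$.

On the other hand, each $n\in\mathcal I$ has
$\|n\alpha_\ell-\frac12\|_{\mathbb T}\ge\varepsilon$ for some $\ell$, so
$F(n)\le\cos^{2m}(\pi\varepsilon)$ by \eqref{eq:trig}. Therefore
\[
L(2m+1)^{-p}-C\;\le\;\sum_{n\in\mathcal I}F(n)\;\le\;
L\cos^{2m}(\pi\varepsilon).
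\]
Thus $L\le C/\gamma$, and $\mathcal N_\varepsilon$ is syndetic.

\medskip\noindent
\emph{(iv) implies (i).}
Syndetic sets are infinite, so we can choose $n_1<n_2<\cdots$ with
$n_k\in\mathcal N_{1/(k+2)}$. By \eqref{eq:trig}, the numbers
$|\sin(\pi n_k\alpha_\ell)|$ are nonzero and tend to $1$, while
$\cos(\pi n_k\alpha_\ell)\to0$. Since all $\rho_\ell>1$, the matrices
\[
Q_k=-\diag\bigl(\cot(\pi n_k\alpha_\ell)\bigr),\qquad
S_k=\diag\bigl(\rho_\ell^{-n_k}/\sin(\pi n_k\alpha_\ell)\bigr)
\]
tend to zero. By \eqref{eq:blocks}, they satisfy \eqref{eq:steering}.
\end{proof}

\paragraph{What an odd relation does.}
Parity is used only to rule out cancellation among the constant terms of
\eqref{eq:F}. The counterexample in \citet[Section~4]{Puig2026} has $d=2$,
$r=\sqrt3$, $p=1$ and $\alpha=\frac13$, and it shows this cancellation.
The constant terms are those with $3\mid q$. Their signs alternate, and
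they add up to the mean of $F$ over a period, which is the exponentially
small number $\frac23(\frac34)^m$.

\paragraph{Other operators.}
The shift enters the proof only through \eqref{eq:blocks}. The four
conditions are therefore equivalent for any real operator $T$ and any
channels such that each $\Jo f_\ell+i\Jc f_\ell$ is an eigenvector of $T$
with a nonzero eigenvalue $\rho_\ell e^{\pi i\alpha_\ell}$.

\paragraph{Waiting times for small controls.}
The amplitude estimate below is due to \citet[Section~4]{Puig2026}, who
shows that it holds on a syndetic set of horizons. The inequality
$L\le C/\gamma$ adds an explicit bound for the gaps. As in
\citet{Weber2008}, the bound involves a smallest nonzero linear form in
the frequencies. We have not tried to optimize it.

\begin{corollary}[Explicit gaps between steering horizons]
Assume the equivalent conditions of Theorem~\ref{thm:main}. Let
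$0<\varepsilon<\frac12$, take $m$ and $\gamma$ as in \eqref{eq:gamma}, and
put $\rho_{\min}=\min_\ell\rho_\ell$ and
\[
\Delta=\min\bigl\{\|q\cdot\alpha\|_{\mathbb T}:
q\in\{-m,\ldots,m\}^p,\ q\cdot\alpha\notin\mathbb Z\bigr\}.
\]
Every run of more than $1/(2\gamma\Delta)$ consecutive positive integers
contains an $n$ such that, for all $u,v\in Y$, the equation $A_nu+G_nh=v$
has a unique solution, and this solution satisfies
\[
\|h\|\le\tan(\pi\varepsilon)\|u\|
+\frac{\rho_{\min}^{-n}}{\cos(\pi\varepsilon)}\|v\| .
\]
\end{corollary}

\begin{proof}
The set defining $\Delta$ is nonempty because $\alpha_1\notin\mathbb Z$.
From $|\sin\pi x|\ge2\|x\|_{\mathbb T}$ and $\sum_qc_q=1$ we get
$C\le1/(2\Delta)$, so the run contains some $n\in\mathcal N_\varepsilon$.
For this $n$, \eqref{eq:trig} gives
$|\sin(\pi n\alpha_\ell)|\ge\cos(\pi\varepsilon)$ and
$|\cot(\pi n\alpha_\ell)|\le\tan(\pi\varepsilon)$ for all $\ell$. Now
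apply \eqref{eq:blocks} to $h=G_n^{-1}v-G_n^{-1}A_nu$.
\end{proof}

\section{Conclusion}

For real residual shifts with negative cycle multiplier and
conjugate-plane channels, the whole steering classification follows from
an eigenvector identity, the binomial theorem, and the formula for a
geometric sum. The parity condition acts as a sign condition in one finite
expansion, which yields the existence of steering horizons and a bound on
their gaps at the same time.

\section*{Appendix}
\appendix

\section{The Conjugate-Plane Basis}
\label{app:basis}

We verify the two facts used to define the channels in
Section~\ref{sec:residual}. Empty products equal $1$. For $0\le t<d-1$,
the $e_t$-coordinate of $Wz_j$ is $\nu_j^{t+1}/(w_1\cdots w_t)$. Its
$e_{d-1}$-coordinate is $w_0=\nu_j^d/(w_1\cdots w_{d-1})$, because
$\nu_j^d=\Omega$. This proves \eqref{eq:eigenvectors}.

The $\nu_j$ are distinct, so $z_0,\ldots,z_{d-1}$ is a basis of
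$\mathbb C^d$. The weights are real and $\nu_{d-1-j}=\overline{\nu_j}$, so
$z_{d-1-j}=\overline{z_j}$. Hence the $d$ real vectors $\Re z_j,\Im z_j$
($0\le j<M$) and, for odd $d$, $z_M$ span $\mathbb C^d$. They therefore
form a basis of $\mathbb R^d$.

These vectors are the columns of the matrix $\mathcal U$ in
\citet[Appendix~A.2]{Puig2026}, so our channels coincide with the ones
defined there. Our $\rho_\ell$, $\pi\alpha_\ell$ and $\alpha$ are written
$\rho_{j_\ell}$, $\phi_{j_\ell}$ and $\alpha_J$ in that paper.

\end{document}
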